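# Cross Effects in Partitionable Variational Inequalities: A Trichotomy and an Exact Count of Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state function of a partitionable variational inequality is a block-separable map plus an antisymmetric linear coupling. We fix the coupling, let the partitions range over all continuous strongly monotone maps, and determine what a shock to one linear function of the equilibrium can do to another. There are exactly three cases. In the first, the model reduces to a separable convex program, and the cross effect is bounded by a fixed multiple of the own effect. In the second, the ratio of the two effects is unbounded, but polyhedral restrictions remain. In the third, every continuous monotone map of the plane is a limit of response maps. For rational data, the case can be identified in polynomial time. When the partitions are scalar, we also give an exact formula for the number of sign patterns that a shock can produce. Finally, we show that a shock to a connected model moves every variable in a predictable direction if and only if the coupling is that of a series-parallel network with scalar partitions.

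**Key Words.** Variational inequalities, sensitivity analysis, comparative statics, network equilibrium, Le Chatelier principle, series-parallel networks.

## 1. Introduction

Equilibrium models are built largely to predict the effects of a toll, a tax, or a shift in demand. In transportation and regional economics, the underlying network is usually known exactly, while little beyond monotonicity is known about the cost, supply, and demand functions. It is therefore important to know which predictions follow from the network alone. The usual setting is the variational inequality VI($F,K$), which asks for a point $x$ of a closed convex set $K\subseteq\mathbb R^n$ with

$$F(x)^T(y-x)\ge 0,\qquad \forall y\in K.$$

Dafermos and McKelvey (Ref. 1) identified the structure that separates these two kinds of data. In a partitionable variational inequality, $K$ is a product and

$$F(x)=f(x)+Mx,\qquad M^T=-M, \tag{1}$$

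where each block of $f$, called a partition, depends only on its own block of variables. Suppose that the partitions are strongly monotone and that $F$ is replaced by $F-ta$, with $t>0$. The sensitivity theorems of Ref. 1, which build on Dafermos and Nagurney (Ref. 2), show that $a^Tx$ increases if the equilibrium moves at all. This is the *own effect* of the shock. The change in another quantity $b^Tx$ is a *cross effect*. For general cross effects, Ref. 1 offers only local formulas, which require the Jacobians of the partitions.

Much more is known when the equilibrium solves a separable optimization problem. For convex network flows, Gale and Politof (Ref. 3) and Granot and Veinott (Ref. 4) read the signs of cross effects from the graph. The ripple theory of Ref. 4 shows that no flow changes by more than the flow on the perturbed arc. Duffin (Ref. 5) showed that the directions of all currents in a resistive network are predictable exactly in the series-parallel case. For general monotropic programs [see Rockafellar (Ref. 6)], bounds on cross effects follow from the work of Stewart (Ref. 7) and Ben-Tal and Teboulle (Ref. 8) on weighted projections. Outside optimization, the results known to us assume a form of substitutability [Galichon, Samuelson, and Vernet (Ref. 9)] or use quantitative information about the state function [Parise and Ozdaglar (Ref. 10)].

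In this paper, we find the range of the ratio of cross effect to own effect for every antisymmetric coupling, every block structure, and every pair $a\ne0$, $b$. The partitions range over all continuous strongly monotone maps on closed convex sets.

Section 2 sets up the problem. In Section 3, we aggregate each group of partitions that communicates with the rest of the model through a single number. Section 4 contains the main theorem, a trichotomy stated in terms of this aggregation. It shows that three properties, each required for all choices of the partitions, are equivalent: a uniform bound on the ratio, the existence of a potential for the response, and the local Le Chatelier principle of Samuelson (Ref. 11). They hold exactly when the aggregated model is a monotropic program in which both observed quantities are primal. At the other extreme, if even one partition escapes aggregation, then every continuous monotone response can be approximated. This is a conclusion of the kind proved by Debreu (Ref. 12) for excess demand, obtained here with the coupling held fixed.

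Section 5 considers the directions in which all the variables move. For scalar partitions, we count the possible sign patterns. For resistive networks, the count is known to be Crapo's beta invariant [see Greene and Zaslavsky (Ref. 13) and Abrams and Kenyon (Ref. 14)]. Our formula holds for every antisymmetric matrix, and it extends Duffin's characterization to all connected partitionable models. Section 6 treats examples and computational questions. In particular, in a spatial price model on a simple 2-connected graph, allowing any two variables to interact removes every restriction on the ratio of a cross effect to the own effect.

## 2. Responses of Partitionable Variational Inequalities

We fix a division of $\{1,\dots,n\}$ into *blocks* and a real antisymmetric matrix $M$. The diagonal blocks of $M$ need not vanish, since moving them into $f$ does not affect monotonicity. For index sets $S,T$, we write $M_{ST}$ for the corresponding submatrix and $M_S$ for $M_{SS}$, and we do the same for other $n\times n$ matrices. For a vector or an $n\times q$ matrix of column vectors, a single subscript selects rows.

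**Definition 2.1.** An *admissible family* assigns to each block $J$ a nonempty closed convex set $K_J\subseteq\mathbb R^J$ and a continuous strongly monotone map $f_J:K_J\to\mathbb R^J$. Given an $n\times q$ matrix $P$ and $\theta\in\mathbb R^q$, let $x(\theta)$ solve VI($F-P\theta,K$), where $F$ is given by (1) and $K=\prod K_J$. The *response map* of the family is

$$\Phi(\theta)=P^Tx(\theta).$$

By strong monotonicity, $x(\theta)$ exists, is unique, and is Lipschitz continuous. We call a family *linear* if $K=\mathbb R^n$ and $f(x)=Dx$. Here $D$ is block diagonal and $D+D^T$ is positive definite. The response map then has the matrix

$$R=P^T(D+M)^{-1}P.$$

Put $\Delta=x(\theta')-x(\theta)$ and $w=P(\theta'-\theta)-M\Delta$. Since $K$ is a product, the two variational inequalities can be added block by block. This gives

$$\Delta_J=0\quad\text{or}\quad \Delta_J^Tw_J>0,\qquad\text{for every block }J. \tag{2}$$

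Summing over the blocks, we obtain

$$(\theta'-\theta)^T[\Phi(\theta')-\Phi(\theta)]>0,\qquad\text{whenever }\Delta\ne0, \tag{3}$$

which is Theorem 5.2 of Ref. 1 for these perturbations.

**Definition 2.2.** Let $a\neq0$. A *response to* $a$ is a vector $u=[x(t)-x(0)]/t$, where $t\ne0$, $P=a$, and the family is admissible. The *transmission set* $\mathcal T(a,b)$ is the closure of the set of ratios $b^Tu/a^Tu$ over all nonzero responses to $a$.

The denominator is positive by (3). Starting at $t=0$ is no restriction, because constants can be absorbed into the partitions. The next two lemmas use a device from circuit theory: monotone increments are replaced by positive slopes, and determinants are expanded in those slopes [see Sandberg and Willson (Ref. 15)].

**Lemma 2.1.** Every response to $a$ is a limit of vectors $(D+M)^{-1}a$, with $D$ block diagonal, symmetric, and positive definite. Consequently, $\mathcal T(a,b)$ is an interval.

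**Proof.** Let $u$ be a response, let $w=a-Mu$, and let $X$ be the union of the blocks with $u_J\ne0$. For these blocks, $u_J^Tw_J>0$ by (2). The matrix

$$D_J=I-\frac{u_Ju_J^T}{u_J^Tu_J}+\frac{w_Jw_J^T}{u_J^Tw_J} \tag{4}$$

is symmetric and positive definite, and $D_Ju_J=w_J$. Thus, $(D_X+M_X)u_X=a_X$. On the other blocks, take $D_J=sI$. As $s\to\infty$, the inverse of $D+M$ tends to $(D_X+M_X)^{-1}$ bordered by zeros. This proves the first claim. The second follows because the matrices $D$ form a connected set. □

We say that the partitions are *scalar* if every block has one element. In that case, write $D=\operatorname{diag}(d_1,\dots,d_n)$ and $d(S)=\prod_{k\notin S}d_k$. Differentiating the identity $\det(D+A)=\sum_Sd(S)\det A_S$ with respect to $A$ gives

$$\operatorname{adj}(D+M)=\sum_{S\ne\emptyset}d(S)\operatorname{adj}M_S, \tag{5}$$

where each adjugate on the right is bordered by zeros.

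If $|S|$ is even, then $\operatorname{adj}M_S$ is antisymmetric, and we put

$$\gamma_S=b^T(\operatorname{adj}M_S)a.$$

If $|S|$ is odd, then $M_S$ is singular, and $\operatorname{adj}M_S$ is symmetric of rank at most one. It is positive semidefinite, being the limit of $\det(M_S+\varepsilon I)(M_S+\varepsilon I)^{-1}$ as $\varepsilon\downarrow0$. Hence,

$$\operatorname{adj}M_S=z_Sz_S^T,$$

where $z_S$ spans $\ker M_S$ if that kernel is one-dimensional, and $z_S=0$ otherwise.

Any one term of (5) can be made *dominant*. Indeed, if $d_k=\varepsilon$ on $S$ and $d_k=1/\varepsilon$ off $S$, then $d(S')/d(S)=\varepsilon^{|S\triangle S'|}$ for every $S'$.

**Lemma 2.2.** Suppose that the partitions are scalar. If some $\gamma_S$ is positive, then $\sup\mathcal T(a,b)=+\infty$. Otherwise,

$$\sup\mathcal T(a,b)=\max\{\,b^Tz_S/a^Tz_S:\ |S|\text{ odd},\ a^Tz_S\ne0\,\}.$$

Likewise, the infimum is $-\infty$ if some $\gamma_S$ is negative, and it is the least of these ratios otherwise.

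**Proof.** By (5), the vector $u=(D+M)^{-1}a$ satisfies

$$\frac{b^Tu}{a^Tu}=\frac{\sum_{|S|\text{ odd}}d(S)(a^Tz_S)(b^Tz_S)+\sum_{|S|\text{ even}}d(S)\gamma_S}{\sum_{|S|\text{ odd}}d(S)(a^Tz_S)^2}.$$

If $\gamma_S>0$, making $S$ dominant sends the quotient to $+\infty$. If no $\gamma_S$ is positive, the quotient is at most a convex combination of the listed ratios. Each of these ratios is approached by making its set dominant. Lemma 2.1 gives the claim about the supremum. For the infimum, replace $b$ by $-b$. □

## 3. Clusters and the Core

We now measure how much information passes between a part of the model and its surroundings. A *group* is a union of blocks. For a group $X$, define

$$\rho(X)=\operatorname{rank}\,[\,M_{XX^c}\ \ P_X\,],\qquad \kappa(X)=\min\{\rho(X'):X'\supseteq X\text{ is a group}\}.$$

A group with $\rho(X)=0$ has no influence on $\Phi$ and can be deleted. We call $(M,P)$ *connected* if $\rho(X)\ge1$ for every nonempty group.

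Let $\mathbb F$ be the field of real rational functions in the entries of a symmetric block-diagonal matrix $D$ of indeterminates. Over $\mathbb F$, put

$$H=D+M,\qquad G=H^{-1},\qquad U=GP.$$

All principal submatrices of $H$ and $G$ are invertible, because this is so at $D=I$. The next lemma is related to the linking theorem for antisymmetric matrices in Oum (Ref. 16). The proof by differentiation handles blocks of any size.

**Lemma 3.1.** For every group $Y$, the rank of $U_Y$ over $\mathbb F$ equals $\kappa(Y)$.

**Proof.** For each group $X$, the equation $HU=P$ gives

$$H_XU_X+M_{XX^c}U_{X^c}=P_X. \tag{6}$$

Therefore, $\operatorname{rank}U_Y\le\operatorname{rank}U_X\le\rho(X)$ whenever $X\supseteq Y$.

For the reverse inequality, let $X$ be the union of the blocks $J$ such that all rows of $U_J$ lie in the row space of $U_Y$. The column space $\mathcal C$ of $U_X$ has dimension $\operatorname{rank}U_Y$. Given a block $J$ outside $X$, choose $c\in\mathbb F^q$ with

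$$U_Xc=0,\qquad v=U_Jc\ne0.$$

Differentiate $U_Xc=0$ with respect to $D_J$ in the direction of a real symmetric matrix $W$. Since $\partial U=-G(\partial D)U$, we obtain

$$G_{XJ}Wv=U_X\,\partial c\in\mathcal C.$$

The vectors $Wv$ span $\mathbb F^J$ over $\mathbb F$. Thus, all columns of $G_{XX^c}$ lie in $\mathcal C$.

Next, $HG=I$ gives $M_{XX^c}=-H_XG_{XX^c}(G_{X^c})^{-1}$. The columns of $M_{XX^c}$ therefore lie in $H_X\mathcal C$. By (6), so do those of $P_X$. Hence, $\rho(X)\le\dim\mathcal C$. □

**Definition 3.1.** Let $(M,P)$ be connected. A *cluster* is a group $X$ with $\rho(X)=1$. A block is *essential* if it lies in no cluster.

A scalar block is itself a cluster, so an essential block has at least two variables. If two clusters share a block, then by Lemma 3.1 their rows of $U$ span the same line, and their union lies in a cluster. Thus, the maximal clusters are disjoint.

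Suppose that no block is essential. The maximal clusters $X_1,\dots,X_r$ then cover all the indices. Let $c_\alpha$ span the column space of $[\,M_{X_\alpha X_\alpha^c}\ \ P_{X_\alpha}]$, and let $C$ be the $n\times r$ matrix whose columns are the $c_\alpha$, extended by zeros. By antisymmetry, $M_{X_\alpha X_\beta}$ is a multiple of $c_\alpha c_\beta^T$ for $\alpha\ne\beta$. We can therefore write

$$M=M^0+C\bar MC^T,\qquad P=C\bar P, \tag{7}$$

where $M^0$ consists of the diagonal blocks $M_{X_\alpha}$ and $\bar M$ is antisymmetric. We call $(\bar M,\bar P)$, taken with scalar blocks, the *core* of the model.

**Lemma 3.2.** Let $(M,P)$ be connected and have no essential block.

(i) The core is connected, and all its clusters are singletons.

(ii) For each admissible family, there are continuous nondecreasing functions $\phi_\alpha:\mathbb R\to\mathbb R$ such that, for every $\theta$, the vectors $\xi=C^Tx(\theta)$ and $\eta=\bar P\theta-\bar M\xi$ satisfy

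$$\xi_\alpha=\phi_\alpha(\eta_\alpha),\quad\alpha=1,\dots,r,\qquad \Phi(\theta)=\bar P^T\xi. \tag{8}$$

(iii) Linear families give the same set of matrices $R$ for the model and for its core.

**Proof.** The columns of $C$ are nonzero and have disjoint supports. By (7), a set of core indices therefore has the same value of $\rho$ as the union of the corresponding clusters. Maximality of the clusters gives (i).

By (7), $Mx-P\theta=M^0x-C\eta$. Hence, with $X=X_\alpha$, the vector $x_X$ solves the variational inequality on $K_X$ with state function $f_X(x_X)+M_Xx_X-\eta_\alpha c_\alpha$. Define $\phi_\alpha$ as the response map of this smaller problem, with shock vector $c_\alpha$. It is continuous, and it is nondecreasing by (3). This proves (ii).

For a linear family, $\phi_\alpha$ is linear with positive slope $c_\alpha^T(D_X+M_X)^{-1}c_\alpha$. Let $\bar D$ be the diagonal matrix of the reciprocal slopes. Then, (8) gives $R=\bar P^T(\bar D+\bar M)^{-1}\bar P$.

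It remains to show that every positive slope occurs. Take $D_X$ diagonal. The slope tends to zero when all the diagonal entries tend to infinity. It tends to $(c_\alpha)_k^2/d_k$ when all except $d_k$ do, and this limit can be made arbitrarily large. Continuity gives (iii). □

## 4. Classification of Cross Effects

**Definition 4.1.** Let $P=[\,a\ \ b\,]$, with $a\ne0$, and let $(M,P)$ be connected. The model is of *type III* if it has an essential block. Otherwise, it is of *type I* if there is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that

$$\Sigma\bar M\Sigma=-\bar M,\qquad \Sigma\bar P=\bar P, \tag{9}$$

and of *type II* if there is no such matrix.

Condition (9) says that the core variables fall into two classes, that the coupling only joins different classes, and that both shocks act on the same class.

**Theorem 4.1.** Let $P=[\,a\ \ b\,]$, with $a\ne0$, and let $(M,P)$ be connected.

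(I) In type I, the response map of every admissible family is the gradient of a convex function. This function is the negative of the optimal value of the monotropic program (12) below. The interval $\mathcal T(a,b)$ is bounded.

(II) In type II, the interval $\mathcal T(a,b)$ is unbounded, and some linear family has $R_{12}R_{21}<0$.

(III) In type III, every continuous monotone map from $\mathbb R^2$ to $\mathbb R^2$ is a locally uniform limit of response maps. Moreover, $\mathcal T(a,b)=\mathbb R$, and some linear family has $R_{12}R_{21}<0$.

In types I and II, $\mathcal T(a,b)$ is given exactly by Lemma 2.2 applied to the core. In these two types, some symmetric positive-definite linear map is not a pointwise limit of response maps.

We first prove two propositions. The first holds for any number of shocks.

**Proposition 4.1.** Let $P$ have $q$ columns, and suppose that $\kappa(J)=q$ for some block $J$. Then, every continuous monotone map $\Psi:\mathbb R^q\to\mathbb R^q$ is a locally uniform limit of response maps of admissible families with $K=\mathbb R^n$. If $\Psi$ is linear, the families can be taken linear.

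**Proof.** By Lemma 3.1, there is a real symmetric positive-definite block-diagonal $D$ at which $U_J$ has rank $q$. Orthogonal changes of variables within the blocks do not alter the set of response maps, so we may assume that $D$ is diagonal. Choose $E\subseteq J$, with $|E|=q$, such that $U_E$ is invertible.

Let $H'$ be obtained from $H$ by replacing the columns in $E$ with those of $P$. Then, $\det(GH')=\det U_E\ne0$. Expanding $\det H'$ in the entries $d_k$, $k\notin E$, we find a set $S$ disjoint from $E$ such that

$$[\,M_{S\cup E,\,S}\ \ \ P_{S\cup E}\,]$$

is invertible. Consequently, each pair $(x_E,w_E)\in\mathbb R^{2q}$ extends uniquely, and linearly, to a solution $(x,w,\theta)$ of

$$w=P\theta-Mx,\qquad w_S=0,\qquad x_k=0\quad\text{for }k\notin S\cup E. \tag{10}$$

Define $\Lambda(x_E,w_E)=(P^Tx,\theta)$. Antisymmetry gives

$$(P^Tx)^T\theta=x^Tw=x_E^Tw_E.$$

Thus, the linear map $\Lambda$ preserves a nondegenerate quadratic form on $\mathbb R^{2q}$. It is therefore invertible, and both $\Lambda$ and $\Lambda^{-1}$ carry monotone sets to monotone sets.

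We use standard facts on maximal monotone maps [see Rockafellar and Wets (Ref. 17, Chapter 12)]. The set $\{(\Psi(\theta),\theta)\}$ is maximal monotone, and hence so is its inverse image $T_E$ under $\Lambda$. Let $T$ be the product of $T_E$, the relations $w_k=0$ for $k\in S$, and the relations $x_k=0$ for $k\notin S\cup E$. Then, $T$ is maximal monotone and block separable. For each $\theta$, there is a solution of (10), continuous in $\theta$, with $w\in T(x)$ and $P^Tx=\Psi(\theta)$.

For $\varepsilon>0$, put

$$f^\varepsilon=(T^{-1}+\varepsilon I)^{-1}+\varepsilon I.$$

This map is single valued, Lipschitz continuous, strongly monotone, and block separable. It defines an admissible family on $\mathbb R^n$, which is linear if $\Psi$ is. Let $\Phi^\varepsilon$ be its response map, and let $x'$ be its equilibrium at $\theta'$. Then,

$$P\theta'-Mx'=p+\varepsilon x',\qquad p\in T(x'-\varepsilon p),$$

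for some $p$. With $(x,w)$ belonging to $\theta$ as above, the monotonicity of $T$ gives

$$
\begin{aligned}
(\theta'-\theta)^T[\Phi^\varepsilon(\theta')-\Psi(\theta)]
&=(p+\varepsilon x'-w)^T(x'-x)\\
&\ge\varepsilon\,(p-w)^Tp+\varepsilon\,(x'-x)^Tx'\\
&\ge-(\varepsilon/4)(\|w\|^2+\|x\|^2).
\end{aligned}
$$

Let $\theta'$ range over a compact set, and take $\theta=\theta'\pm he_j$, where $e_j$ is a unit coordinate vector and $0<h\le1$. There is a constant $L$, independent of $\varepsilon$, $h$, and $\theta'$, such that

$$\Psi_j(\theta'-he_j)-L\varepsilon/h\ \le\ \Phi^\varepsilon_j(\theta')\ \le\ \Psi_j(\theta'+he_j)+L\varepsilon/h.$$

Taking $h=\sqrt\varepsilon$ and letting $\varepsilon\downarrow0$ completes the proof. □

The second proposition shows that the symmetry of a single pair of cross effects constrains the entire coupling. Rank-one cuts play a similar role in Loewy's theorem on matrices with equal principal minors (Ref. 18).

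**Proposition 4.2.** Suppose that the partitions are scalar, that $(M,P)$ is connected, and that all clusters are singletons. If $R=P^T(D+M)^{-1}P$ is symmetric for every positive diagonal $D$, then there is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $\Sigma M\Sigma=-M$ and $\Sigma P=P$.

**Proof.** We work over $\mathbb F$, where $R$ and all its derivatives are symmetric. By Lemma 3.1, the rows $U_k$ are nonzero and pairwise linearly independent. Put $V=G^TP$. The matrix

$$\partial R/\partial d_k=-V_k^TU_k$$

is symmetric, so $V_k=s_kU_k$ for some $s_k\in\mathbb F$. For $k\ne l$, we then have

$$\frac{\partial^2R}{\partial d_k\,\partial d_l}=V_k^TG_{kl}U_l+V_l^TG_{lk}U_k=s_kG_{kl}\,U_k^TU_l+s_lG_{lk}\,U_l^TU_k.$$

This matrix is symmetric, while $U_k^TU_l$ is not. Hence, $s_kG_{kl}=s_lG_{lk}$. With $\Sigma=\operatorname{diag}(s_k)$, we have shown that

$$\Sigma G=G^T\Sigma,\qquad G^TP=\Sigma GP. \tag{11}$$

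The first equation gives $(D-M)\Sigma=\Sigma(D+M)$, so $s_k=-s_l$ whenever $M_{kl}\ne0$. The two equations together give $\Sigma P=P$, so $s_k=1$ whenever $P_k\neq0$. By connectedness, a chain of nonzero entries of $M$ joins every index to one with $P_k\ne0$. Therefore, each $s_k$ is $\pm1$. □

**Proof of Theorem 4.1.** In type III, an essential block has $\kappa(J)=2$, and Proposition 4.1 applies. In particular, for each real $s$, there are linear families whose matrices $R$ tend to

$$\begin{bmatrix}1&-s\\ s&1\end{bmatrix}.$$

This proves (III).

Now, suppose that no block is essential. By Lemmas 2.1 and 3.2(iii), the model and its core have the same transmission set. Let $\gamma_S$ refer to the core. For a linear family of the core, (5) gives

$$\det(\bar D+\bar M)\,(R_{21}-R_{12})=2\sum_{|S|\text{ even}}\bar d(S)\gamma_S.$$

Thus, $R$ is always symmetric if and only if all the $\gamma_S$ vanish. By Lemma 2.2, this happens if and only if $\mathcal T(a,b)$ is bounded.

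In type II, Lemma 3.2(i) and Proposition 4.2 show that $R$ is not always symmetric. Hence, some $\gamma_S$ is nonzero. When $S$ is made dominant, $R_{21}$ takes the sign of $\gamma_S$ and $R_{12}$ takes the opposite sign. This proves (II).

In type I, let $Y$ and $Z$ be the sets on which $\Sigma$ equals $1$ and $-1$, and put $B=-\bar M_{ZY}$. By (9), the vectors of Lemma 3.2(ii) satisfy

$$\eta_Y=\bar P_Y\theta-B^T\xi_Z,\qquad \eta_Z=B\xi_Y.$$

Let $\psi_\alpha$ be an antiderivative of $\phi_\alpha$, and let $\psi_\alpha^*$ be its convex conjugate. Consider the program

$$\min_{y\in\mathbb R^Y}\ \sum_{\alpha\in Y}\psi_\alpha^*(y_\alpha)+\sum_{\beta\in Z}\psi_\beta\big((By)_\beta\big)-\theta^T\bar P_Y^Ty. \tag{12}$$

By (8), the vector $\eta_Y+B^T\xi_Z-\bar P_Y\theta=0$ is a subgradient of the objective at $\xi_Y$. Hence, $\xi_Y$ is optimal. The negative of the optimal value is then a finite convex function of $\theta$, with subgradient $\bar P_Y^T\xi_Y=\Phi(\theta)$. Since $\Phi$ is continuous, it is the gradient. In particular, $R$ is always symmetric, and (I) follows.

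For the last assertion, note that every $\phi_\alpha$ in (8) is nondecreasing. Each increment $(\theta'-\theta,\ \Phi(\theta')-\Phi(\theta))$ therefore lies in one of the polyhedral cones

$$\{(\vartheta,\bar P^T\xi):\ \sigma_\alpha\xi_\alpha\ge0,\ \ \sigma_\alpha(\bar P\vartheta-\bar M\xi)_\alpha\ge0,\ \ \alpha=1,\dots,r\},\qquad\sigma\in\{\pm1\}^r.$$

Their union is closed and is contained in $Q=\{(\vartheta,y):\vartheta^Ty\ge0\}$. The set $Q$ is not a finite union of polyhedra, since its section by $y_1=\vartheta_1$, $\vartheta_2=1$ is bounded by a parabola. Hence, the union misses some point with $\vartheta^Ty>0$. By (4), a symmetric positive-definite matrix carries $\vartheta$ to $y$. This matrix is not a pointwise limit of response maps. □

Consider a linear family with $b\ne0$. If $b^Tx$ is held fixed by adjusting $\theta_2$, the own effect of $\theta_1$ changes from $R_{11}$ to $R_{11}-R_{12}R_{21}/R_{22}$. The local Le Chatelier principle asserts that this constraint does not increase the own effect, which means that $R_{12}R_{21}\ge0$. Theorem 4.1 immediately gives the following corollary.

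**Corollary 4.1.** Let $a,b\ne0$, and let $(M,[\,a\ \ b\,])$ be connected. The following statements are equivalent:

(i) $\mathcal T(a,b)$ is bounded;

(ii) $\mathcal T(b,a)$ is bounded;

(iii) the response map of every admissible family is a gradient;

(iv) the local Le Chatelier principle holds for every linear family;

(v) the model is of type I.

## 5. Sign Patterns

We now observe all the variables at once. For scalar partitions, let $N(M,a)$ be the number of vectors in $\{\pm1\}^n$ that occur as the sign pattern of a response to $a$.

**Theorem 5.1.** If the partitions are scalar, then

$$N(M,a)=\sum_{S:\ a_S\in\operatorname{range}M_S}(-1)^{|S|}, \tag{13}$$

where the sum includes the empty set.

**Proof.** Write $w=a-Mu$. By (2), a response without zero entries lies in

$$\Omega=\{u\in\mathbb R^n:\ u_kw_k>0,\ k=1,\dots,n\}.$$

Conversely, each $u\in\Omega$ is the response of the linear family with $d_k=w_k/u_k$. Thus, $\Omega$ is a disjoint union of $N(M,a)$ nonempty open polyhedra.

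We use the Euler characteristic $\chi$ of semialgebraic sets [see van den Dries (Ref. 19, Chapter 4)]. It extends linearly to combinations of indicator functions. It equals $(-1)^d$ on a nonempty relatively open polyhedron of dimension $d$. It vanishes on a set whose nonempty fibers under a linear map are all closed half-lines. In particular,

$$\chi(\Omega)=(-1)^nN(M,a).$$

For each $k$, we have the identity

$$\mathbf 1[u_kw_k>0]=\mathbf 1[u_k\ge0,\,w_k\ge0]+\mathbf 1[u_k\le0,\,w_k\le0]-\mathbf 1[w_k=0]-\mathbf 1[u_k=0].$$

Multiply these identities over $k$. Each resulting term is determined by a division of the indices into sets $Q,S,Z$ and by signs $\sigma_k$, $k\in Q$. The term is $(-1)^{|S|+|Z|}$ times the indicator of

$$\Pi=\{u:\ u_Z=0,\ w_S=0,\ \sigma_ku_k\ge0\text{ and }\sigma_kw_k\ge0\text{ for }k\in Q\}.$$

We claim that $\chi(\Pi)=0$ if $Q\ne\emptyset$. It suffices to find $v$ with

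$$v_Z=0,\quad (Mv)_S=0,\quad \sigma_kv_k\ge0\ \text{ and }\ -\sigma_k(Mv)_k\ge0\quad\text{for }k\in Q, \tag{14}$$

where at least one inequality is strict. Indeed, every line parallel to such a $v$ meets $\Pi$ in a closed half-line or not at all.

Suppose that no such $v$ exists. By Stiemke's theorem of the alternative, there are numbers $p_k,p'_k>0$ and vectors $\mu,\nu$ such that

$$\sum_{k\in Q}\sigma_k[p_kv_k-p'_k(Mv)_k]-\mu^T(Mv)_S+\nu^Tv_Z=0,\qquad\forall v\in\mathbb R^n.$$

Define $y$ by $y_k=\sigma_kp'_k$ on $Q$, $y_S=\mu$, and $y_Z=0$. Since $-y^TMv=(My)^Tv$, the last identity gives $(My)_S=0$ and $-\sigma_k(My)_k=p_k$ on $Q$. Thus, $y$ satisfies (14) with strict inequalities. This contradiction proves the claim.

Only the terms with $Q=\emptyset$ remain. Each has coefficient $(-1)^n$, and its set is $\{u:u_{S^c}=0,\ M_Su_S=a_S\}$. This set is empty unless $a_S\in\operatorname{range}M_S$. If nonempty, it is an affine space of dimension $|S|-\operatorname{rank}M_S$. An antisymmetric matrix has even rank, so this space has Euler characteristic $(-1)^{|S|}$. Formula (13) follows. □

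For generic $M$ and $a$, the sets in (13) are those of even size. Exactly half of the $2^n$ sign patterns are then possible. The formula also reveals a symmetry that is not apparent in the definition of $N$.

**Corollary 5.1.** If the partitions are scalar and $n\ge2$, then, for every $i$,

$$N(M,e_i)=\frac12\sum_S(-1)^{|S|}\operatorname{rank}M_S.$$

In particular, the number of sign patterns does not depend on which partition is perturbed.

**Proof.** All sets omitting $i$ appear in (13), and their contributions cancel. Suppose that $i\in S$. Then, $e_i\in\operatorname{range}M_S$ if and only if column $i$ of $M_S$ is not a combination of the other columns. In that case, deleting row and column $i$ lowers the rank by two, since ranks are even. Otherwise, the deletion leaves the rank unchanged. The contribution of $S$ is therefore $(-1)^{|S|}(\operatorname{rank}M_S-\operatorname{rank}M_{S\setminus\{i\}})/2$. Summation gives the result. □

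The alternating sum of ranks is the real analogue of the linear coefficient of the interlace polynomial, which Ellis-Monaghan and Sarmiento (Ref. 20) studied for graphs.

We return to arbitrary blocks. Call the shock $a$ *determinate* if all responses to $a$ lie in one closed orthant. A *series-parallel graph* is obtained from a cycle with two edges by repeatedly subdividing or doubling edges. For a matroid on a set $E$ with rank function $r$, Crapo's invariant is

$$\beta=(-1)^{r(E)}\sum_{W\subseteq E}(-1)^{|W|}r(W).$$

Brylawski (Ref. 21) proved that, when $|E|\ge2$, we have $\beta=1$ if and only if the matroid is the cycle matroid of a series-parallel graph.

**Theorem 5.2.** Let $(M,a)$ be connected. The shock $a$ is determinate if and only if the following conditions hold:

(i) the partitions are scalar;

(ii) the indices can be divided into sets $Y,Z$ with $M_Y=0$, $M_Z=0$, and $a_Z=0$;

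(iii) the columns of $[\,I\ \ M_{YZ}\ \ a_Y\,]$ represent the cycle matroid of a series-parallel graph.

**Proof.** Suppose that $a$ is determinate, and let $J$ be a block. By Lemma 3.1, some linear family has a response with $u_J\ne0$. Eliminating the other blocks gives $(D_J+L)u_J=\tilde a$, where $L$ and $\tilde a\ne0$ do not depend on $D_J$. If $\tilde a^Tv>0$, then $v^T(\tilde a-sLv)>0$ for small $s>0$. By (4), some choice of $D_J$ then gives $u_J=sv$. An open half-space of $\mathbb R^J$ lies in an orthant only if $|J|=1$. This proves (i).

For scalar partitions, Lemma 3.1 shows that no entry of $u=Ga$ vanishes identically. Together with Lemma 2.1, this shows that all responses lie in the closure of $\Omega$. Thus, $a$ is determinate if and only if $N(M,a)=1$.

By (13), $N(-M,a)=N(M,a)$. Hence, if $a$ is determinate, each entry of $Ga$ and each entry of $G^Ta=(D-M)^{-1}a$ has a constant weak sign. By (5),

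$$(\det H)(Ga)_k=g_k+h_k,\qquad(\det H)(G^Ta)_k=g_k-h_k,$$

where $g_k$ collects the odd sets and $h_k$ collects the even sets. Every monomial can be made dominant. The nonzero coefficients of $g_k+h_k$ therefore have a common sign, and so do those of $g_k-h_k$. This forces $g_k=0$ or $h_k=0$.

It follows that $G^Ta=\Sigma u$ for a constant diagonal matrix $\Sigma$ with diagonal entries $\pm1$. Equivalently, $(D-\Sigma M\Sigma)u=\Sigma a$. Subtracting this from $(D+M)u=a$, we find that

$$(M+\Sigma M\Sigma)u=a-\Sigma a,\qquad\forall u\in\Omega.$$

Since $\Omega$ is open and nonempty, $\Sigma M\Sigma=-M$ and $\Sigma a=a$. This is (ii).

It remains to show that, under (i) and (ii), condition (iii) is equivalent to $N(M,a)=1$. Label the columns in (iii) by $Y$, $Z$, and $0$, and let $r$ be their rank function. Then, $a_S\in\operatorname{range}M_S$ if and only if column $0$ is spanned by the columns in $W=(Y\setminus S)\cup(Z\cap S)$. Therefore, (13) becomes

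$$N(M,a)=(-1)^{|Y|}\sum_{W\subseteq Y\cup Z}(-1)^{|W|}\,[\,1+r(W)-r(W\cup\{0\})\,]=\beta.$$

Brylawski's theorem completes the proof. □

## 6. Examples and Computational Questions

Our first example shows that a cross effect can have a definite sign even though the response has no potential. Take scalar partitions and the cyclic coupling

$$M=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$

The response of a linear family to $e_1$ satisfies

$$\frac{u_2}{u_1}=\frac{1+d_3}{1+d_2d_3},\qquad\frac{u_3}{u_1}=\frac{1-d_2}{1+d_2d_3}.$$

Thus, $\mathcal T(e_1,e_2)=[0,\infty)$ and $\mathcal T(e_1,e_3)=(-\infty,1]$, and both pairs are of type II. There are two sign patterns, in agreement with Corollary 5.1.

Next, consider the traffic, spatial price, and market models with the two or three large partitions used in Ref. 1. In each, the nonzero coupling matrices link all the partitions. If these matrices have rank at least two, and if $a$ and $b$ are linearly independent, then there is no cluster. The model is then of type III. For two such shocks, monotonicity of the response map is the only restriction that survives passage to limits.

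A much smaller amount of interaction has the same consequence. The variables of the spatial price model are arc flows and market prices, and its coupling is

$$M=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix}, \tag{15}$$

where $A$ is the node-arc incidence matrix. The blocks record which cost and excess supply functions are allowed to interact.

**Theorem 6.1.** In the spatial price model, suppose that the underlying undirected graph is simple and 2-connected. Let $a=e_i$ and $b=e_j$, with $i\ne j$.

(i) Suppose that the partitions are scalar. If $i$ and $j$ are both flows or both prices, then the model is of type I and $\mathcal T(a,b)\subseteq[-1,1]$. Otherwise, it is of type II.

(ii) If any block contains two or more variables, then the model is of type III.

**Proof.** The graph of nonzero entries of $M$ is obtained by subdividing every edge of the market graph. It is 2-connected and has no cycle of length four. We show that $\operatorname{rank}[\,M_{XX^c}\ \ P_X]\ge2$ whenever $|X|\ge2$.

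If $|X^c|\ge2$, then 2-connectivity gives two disjoint edges between $X$ and $X^c$. They determine a $2\times2$ submatrix of $M_{XX^c}$ with nonzero diagonal. Its other two entries cannot both be nonzero, since that would give a cycle of length four. Hence, the submatrix is invertible. If $|X^c|=1$, then the column $M_{XX^c}$ has at least two nonzero entries, while one of $a_X,b_X$ is a coordinate vector. If $X^c$ is empty, then $P_X$ has rank two.

Thus, every cluster is a single variable, and (ii) follows. In case (i), the model is its own core, and the only two-coloring of its graph separates flows from prices. This determines the type. Since $M$ is totally unimodular, the entries of every $z_S$ belong to $\{0,\pm1\}$, and Lemma 2.2 gives the bound. □

The bound in (i) is the classical one of Ref. 4. Part (ii) shows that it is lost as soon as two arcs may interact, however far they are from $i$ and $j$. The families in Proposition 4.1 use both very small and very large slopes. The theorem therefore does not conflict with estimates that depend on fixed monotonicity and Lipschitz constants.

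Finally, it is easy to decide whether a cross effect is bounded, but hard in general to decide its sign.

**Theorem 6.2.** Let $M$, $a\ne0$, and $b$ be rational. After deletion of the groups with $\rho=0$, the type of the model can be computed in polynomial time. Deciding whether $\mathcal T(a,b)\subseteq[0,\infty)$ is coNP-complete, even for the coupling (15) of a star with scalar partitions.

**Proof.** The function $\rho$ is a cut-rank function, and so is submodular [see Oum and Seymour (Ref. 22)]. It can therefore be minimized in polynomial time over the groups containing one or two given blocks [see Grötschel, Lovász, and Schrijver (Ref. 23)]. These minimizations identify the blocks to be deleted, the essential blocks, and the maximal clusters. Condition (9) is a two-coloring problem.

If $\mathcal T(a,b)\not\subseteq[0,\infty)$, then either the model is of type III or a single set $S$ in Lemma 2.2, applied to the core, certifies this fact. Hence, the sign problem is in coNP.

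For hardness, take an instance of the subset sum problem with positive integers $c_1,\dots,c_s$ and integer target $\tau$. Consider a star with center $0$ and leaves $1,\dots,s$. Let $a$ and $b$ vanish on the flows, and give them the price components

$$a=(\tfrac12-\tau,\ c_1,\dots,c_s),\qquad b=(-\tfrac12-\tau,\ c_1,\dots,c_s).$$

Let $\Sigma$ equal $1$ on prices and $-1$ on flows. Then, $\Sigma M\Sigma=M^T$, and $\Sigma$ fixes $a$ and $b$. Hence, $\gamma_S=-\gamma_S=0$ for every even $S$.

The kernel of $M_S$ is the direct sum of a flow part and a price part. The price part is defined by equations of the forms $\pi_k=0$ and $\pi_k=\pi_0$. Thus, if $a^Tz_S\ne0$, then $z_S$ is a multiple of a price vector with entries in $\{0,1\}$. If $\pi_0=0$, the ratio in Lemma 2.2 is one. If the support is $\{0\}\cup W$, the ratio is

$$\frac{\sum_{k\in W}c_k-\tau-1/2}{\sum_{k\in W}c_k-\tau+1/2}.$$

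Every set $W$ of leaves occurs, as we see by taking for $S$ the nodes and arcs of the corresponding substar. The ratio is negative exactly when $\sum_{k\in W}c_k=\tau$. Therefore, $\mathcal T(a,b)\subseteq[0,\infty)$ if and only if the subset sum instance has no solution. □
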